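# Escaping Saddle Points with Noisy Function Values: The Price of Variance and the Price of Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-point zeroth-order methods escape saddle points efficiently when function values are exact. We study the cost when each value carries independent noise of variance $\sigma^2$ and an adversarial bias of size at most $\nu$. Let $f:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient, a $\rho$-Lipschitz Hessian and initial gap $\Delta$. Let $\epsilon$ be small enough for the noise to dominate, and put $\delta=\sqrt{\epsilon^3/\rho}$.

Without bias, a two-point method finds an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point with $O(d^2\sigma^2\Delta\rho^{3/2}\epsilon^{-9/2}\log^4 d)$ evaluations. Once $d$ exceeds a squared logarithm of the problem parameters, every algorithm needs this many up to a factor $\log^3 d$. For $\delta\log d/d\le\nu\le c\delta$, the bias multiplies the optimal number of evaluations by $\exp(\Theta(d\nu/\delta))$. In this range only a superpolynomial lower bound and an upper bound exponential in $d$ were known. In particular, a bias of $\delta/\sqrt d$ changes the cost of finding a small gradient by a constant factor, but multiplies the cost of escaping saddle points by $\exp(\Theta(\sqrt d))$.

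## 1 Introduction

A two-point estimator turns the difference of two function values into a search direction (Nesterov and Spokoiny, 2017). Ren, Tang and Li (2023) showed that one such difference per iteration is enough to escape saddle points. Their method reaches an approximate second-order stationary point after $\tilde O(d/\epsilon^{2.5})$ evaluations.

Their analysis assumes exact values, and they name noisy evaluations as an important open direction. The issue is central to the applications that motivate two-point methods. A measurement on a robot or a power network has a random error, which averaging can remove. It also has a systematic error, which averaging cannot remove. Both errors are divided by the smoothing radius, so that radius can no longer be made negligibly small.

Neither cost is well understood. For random noise, minimax rates are known for strongly convex objectives (Shamir, 2013; Yu et al., 2024). For saddle escape we know of no lower bound that is sharp in both $d$ and $\epsilon$. For systematic error, Jin et al. (2018) showed that polynomially many evaluations suffice when $\nu\lesssim\delta/d$ and fail slightly above this level. Between that level and $\nu\asymp\delta$, where the problem becomes impossible, their upper bound is exponential in $d$. We therefore ask:

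> **How many inexact function values are needed to escape saddle points, and can two-point methods achieve that number?**

**Our Contribution.** We answer both questions when the accuracy is fine enough for the noise to dominate (condition (R) below). The lower bounds also require $d$ to be at least a squared logarithm of the parameters.

1. *Random noise.* Finding a point with gradient below $\epsilon$ costs $\Theta(d^2\sigma^2\Delta\rho^{3/2}\epsilon^{-9/2})$ evaluations. Escaping saddle points as well multiplies this by at least $\Omega(\log d)$ and at most $O(\log^4 d)$.
2. *Bias.* Above a threshold, the cost is exponential in $d(\nu/\delta)^2$ for small gradients and in $d\nu/\delta$ for saddle escape. The upper and lower exponents match up to constants, except within a logarithmic factor of the thresholds.
3. *Two points suffice.* All upper bounds are attained by a method that uses only differences of pairs of values. The lower bounds cover every randomized algorithm, with any batch size.

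| Work | Errors | Upper bound | Lower bound |
|---|---|---|---|
| Ren et al. (2023) | none | $\tilde O(d\epsilon^{-5/2})$ | – |
| Jin et al. (2018) | $\nu\lesssim\delta/d$ | $\tilde O(d^2\epsilon^{-5})$ | – |
| Jin et al. (2018) | $\tilde\Omega(\delta/d)\le\nu\lesssim\delta$ | exponential in $d$ | superpolynomial |
| This paper | noise, $\nu\lesssim\delta/(d\log d)$ | $O(d^2\epsilon^{-9/2}\log^4d)$ | $\Omega(d^2\epsilon^{-9/2}\log d)$ |
| This paper | noise, $\delta\log d/d\le\nu\lesssim\delta$ | $d^2\epsilon^{-9/2}e^{O(d\nu/\delta)}$ | $d^2\epsilon^{-9/2}e^{\Omega(d\nu/\delta)}$ |

*Table 1. Evaluations needed for an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point, with $L,\rho,\Delta,\sigma$ fixed. The last two rows hold under the conditions of Theorem 1.*

*Related Work.* Appendix A discusses earlier results and the sources of the techniques we use.

## 2 Problem Setup

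**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian in operator norm. With $f^*=\inf f$, it satisfies $f(0)-f^*\le\Delta$.

**Assumption 2 (Oracle).** The $t$-th evaluation, at a point $x$, returns
$$\tilde f(x)=f(x)+\xi_t+b_t .$$
The $\xi_t$ are i.i.d., centered, have variance at most $\sigma^2$, and are independent of the algorithm's coins. The bias satisfies $|b_t|\le\nu$. It may depend on $f$ and on everything generated so far.

**Definition 1.** A point $x$ is an $(\epsilon,\gamma)$-second-order stationary point if $\|\nabla f(x)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(x))>-\gamma$.

Let $N^*$ be the smallest evaluation budget with which some randomized algorithm outputs such a point with probability at least $2/3$, for every admissible objective and oracle. Let $N_1^*$ be the same quantity when only $\|\nabla f(x)\|<\epsilon$ is required. Define
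$$\delta_1=\sqrt{\frac{\epsilon^3}{\rho}},\qquad \delta_2=\frac{\gamma^3}{\rho^2},\qquad k_1=d\Big(\frac{\nu}{\delta_1}\Big)^2,\qquad k_2=d\,\frac{\nu}{\delta_2},\qquad \iota=\log(ed).$$
For a small absolute constant $c$, we work in the regime
$$\sqrt{\rho\epsilon}\le\gamma\le cL,\qquad \frac{L\gamma^2}{\rho^2}\le\min\Big\{\Delta,\frac{\sigma^2}{\Delta}\Big\},\qquad \nu\le c\,\delta_1. \tag{R}$$
For the usual choice $\gamma=\sqrt{\rho\epsilon}$ we have $\delta_1=\delta_2=\delta$. If $\sigma>0$, the first two conditions then hold for all sufficiently small $\epsilon$, uniformly in $d$.

Our method alternates two routines, DESCEND (Appendix D) and ESCAPE (Appendix E). Fix
$$\zeta=10^{-8},\qquad F_1=\sqrt\zeta\,\delta_1/2,\qquad F_2=\delta_2/90,\qquad S=\lceil\Delta/(\sqrt\zeta F_1)\rceil.$$
We have not tried to optimize constants.

> **Algorithm 1.** Set $x_0=0$. For $j=0,\dots,S-1$:
> 1. Compute $(x_j^+,\bar w_j)=\text{DESCEND}(x_j)$.
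> 2. With probability $F_1/F_2$ set $x_{j+1}=\text{ESCAPE}(x_j^+)$. Otherwise set $x_{j+1}=x_j^+$.
>
> Output $\bar w_j$ for a uniformly random $j$.

**Theorem 1 (Main result).** There are absolute constants $c,C>0$ such that the following hold under Assumptions 1 and 2 and condition (R).

**(a)** Algorithm 1, run with a cap on its number of evaluations, shows that
$$N^*\le C\,d^2\sigma^2\Delta\left(\frac{e^{Ck_1}}{\delta_1^3}+\frac{U}{\delta_2^3}\right),\qquad U=\begin{cases}\iota^4&\text{if }k_2\le c/\iota,\\ d\,e^{Ck_2}&\text{otherwise.}\end{cases}$$

**(b)** If in addition $d\ge C\log^2(ed\sigma\Delta/\delta_1^2)$, then
$$N^*\ge c\,d^2\sigma^2\Delta\left(\frac{1+d^{-1}e^{ck_1}}{\delta_1^3}+\frac{\iota+e^{ck_2}}{\delta_2^3}\right).$$
This holds already for Gaussian noise and a bias that is a fixed function of the query point.

Both bounds hold for $N_1^*$ after the second summand is deleted.

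We also obtain the exponent when there is no random noise, which is the setting of Jin et al. (2018).

**Theorem 2 (Bias only).** Let $\sigma=0$. Suppose that $\sqrt{\rho\epsilon}\le\gamma\le cL$, $L\gamma^2/\rho^2\le\Delta$, $\nu\le c\delta_1$ and $k_1+k_2\ge C\log(ed\Delta/\delta_1)$. Then
$$\log N^*=\Theta(k_1+k_2).$$

**Remark 1.** Take $\gamma=\sqrt{\rho\epsilon}$ and $\nu=\delta/\sqrt d$ in Theorem 1. Then $k_1=1$ and $k_2=\sqrt d$. This gives the separation stated in the abstract.

**Remark 2.** Suppose $f$ is $(\epsilon,\psi,\sqrt{\rho\epsilon})$-strict saddle in the sense of Ren et al. (2023). For $\gamma\le\psi$, every $(\epsilon,\gamma)$-second-order stationary point is then $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary. Applying part (a) with the largest $\gamma\le\psi$ that (R) allows reduces both the cost of escape and its sensitivity to bias.

**Remark 3.** Algorithm 1 is unaffected by an arbitrary offset shared by the two values of a pair. When $k_1\le c$ and $k_2\le c/\iota$, it uses $O(d)$ arithmetic operations per evaluation. For larger bias it computes with nets of size $e^{O(d)}$, and our guarantee concerns only the number of evaluations.

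**Comparison to gradient-based methods.** At the relevant radius, the two-point estimator has variance of order $d^2\sigma^2\rho/\epsilon$. Inserting this into the $\epsilon^{-7/2}$ rate of stochastic gradient methods (Fang et al., 2019; Cutkosky et al., 2023) predicts $d^2\epsilon^{-9/2}$. The upper bound for $\nu=0$ is therefore the expected one. The main new statements are that no algorithm can do better, and the bounds for large bias.

**Comparison to existing zeroth-order methods.** With exact values, the cost of escape is linear in $d$. Part (b) shows that independent noise makes it quadratic, whatever estimator is used. Theorem 2 shows that the threshold of Jin et al. (2018) is the start of a gradual increase in cost. For fixed $\epsilon$, the cost stays subexponential in $d$ whenever $\nu=o(\delta)$.

## 3 Proof strategy and key challenges with noisy evaluations

### 3.1 Showing function decrease when gradients are large

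**Challenge.** A direction $Z\sim N(0,I)$ has length about $\sqrt d$ but a component of order one along the gradient. Hence the usual estimator amplifies the bias by $\sqrt d$.

**High-level proof outline.** To estimate the slope along a direction $e$, we reweight the samples toward the rare event $|\langle Z,e\rangle|\approx a$. This divides the bias by $a$ and multiplies the variance by $e^{O(a^2)}$. The estimates are no longer linear in $e$, so they do not define a gradient vector. We treat them as losses of experts indexed by $e$ and move along the weighted mean of the experts.

### 3.2 Making progress near saddle points

**Challenge.** Estimating the whole Hessian from noisy values costs order $d^3$ evaluations, a factor $d$ too many when the bias is small.

**High-level proof outline.** For small bias, we run a damped two-point iteration on the even part of the smoothed objective. A reflection coupling shows that it leaves a small ball. Because of the damping, it can do so only by passing through many directions of curvature below $-\gamma/2$. For large bias the factor $d$ is absorbed by the exponential, and we estimate the Hessian by reweighting. This divides the bias by $a^2$.

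### 3.3 Showing that no algorithm does better

**Challenge.** Finding one hidden descent direction costs about $d^2\sigma^2/\delta^2$ evaluations. We must force this cost about $\Delta/\delta$ times, although $d$ may be far smaller than $\Delta/\delta$.

**High-level proof outline.** All hidden problems share the same half of the coordinates. The other half holds a counter with $O(\log(\Delta/\delta))$ registers, which selects the active problem. A register advances only by moving to a random location, and that location is revealed only when the preceding problems are solved. The registers act at geometrically increasing length scales, which keeps the second and third derivatives bounded.

## 4 Conclusion

In the noise-dominated regime and in dimension at least polylogarithmic, two-point methods escape saddle points with a nearly optimal number of evaluations. Variance makes saddle escape polylogarithmically harder than finding a small gradient, whereas bias can make it superpolynomially harder.

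We have not closed the factor $\log^3d$ for $\nu=0$. A gap polynomial in $d$ remains when $\nu$ is within a logarithmic factor of a threshold. We do not treat noise whose law depends on the query, and we do not know the best running time under large bias.

## Appendix A Related Work

**Noisy function values.** The factor $d^2$ appears for convex problems in Shamir (2013), and for a single hidden quadratic direction in Lattimore and Hao (2021) and Huang et al. (2021). Loginov et al. (2026) study minimax rates and admissible noise under high smoothness. Pachal et al. (2026) analyze a cubic Newton method built from noisy values.

**Biased function values.** Our lower bound uses the bias to erase a signal wherever it is small, an idea we take from Jin et al. (2018). The $\sqrt d$ amplification of bias for linear functions, and an exponential lower bound for avoiding it, are known for misspecified linear bandits (Lattimore et al., 2020).

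**Algorithmic tools.** DESCEND uses the online-to-nonconvex conversion of Cutkosky et al. (2023), which Kornowski and Shamir (2024) combined with two-point estimators. Its regret calculations are standard (Cesa-Bianchi and Lugosi, 2006). Finding negative curvature by local gradient iterations follows Xu et al. (2018) and Allen-Zhu and Li (2018). The coupling comes from Jin et al. (2017). As in Ren et al. (2023), the coupled runs share their random directions.

**Nonconvex lower bounds.** Hiding later stages behind smooth gates is due to Carmon et al. (2020). Recent sharp bounds include Zhou (2026) for gradient oracles and Xia and Yuan (2026) for zeroth-order oracles whose cost is linear in $d$. Simchowitz et al. (2018) prove that eigenvector computation costs a factor $\log d$ in the matrix-vector model. Hard instances in low dimension are known for exact derivative oracles (Wu et al., 2026; arXiv:2612.42959). Our construction is self-contained, but we claim no priority for the fact that long chains fit in few dimensions.

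## Appendix B Proof Roadmap

Appendix C analyzes the estimators. Appendices D and E analyze the two routines, and Appendix F combines them. Appendix G proves the lower bounds.

**Notation.** The constants $c,C$ are absolute and may change between lines. The symbol $\mathbb E_t$ conditions on everything determined before the direction $Z_t$ and any accompanying sign are drawn. Put
$$\ell=\frac{L\gamma^2}{\rho^2},\qquad \Gamma(x)=1+\frac{\gamma^2\|\nabla f(x)\|^2}{\rho^2\sigma^2}.$$
Condition (R) gives
$$\nu\le\delta_1\le\delta_2\le c\ell,\qquad \ell\le\min\{\Delta,\sigma\},\qquad \ell\Delta\le\sigma^2.$$

We use three standard facts about the unit sphere of $\mathbb R^d$.

- It has a $1/2$-net of size at most $5^d$, and $\min_e\langle v,e\rangle\le-\|v\|/2$ over this net.
- It has a $1/4$-net of size at most $9^d$, and $\|M\|\le2\max_e|e^\top Me|$ over this net for symmetric $M$.
- A cap $\{e:\langle e,e_0\rangle\ge t\}$ has normalized measure at most $e^{-dt^2/2}$.

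## Appendix C Properties of the estimators

Let $Z\sim N(0,I)$ and $f_u(x)=\mathbb Ef(x+uZ)$. The function $f_u$ inherits both Lipschitz constants, and $f_u\ge f^*$. With $r=u\sqrt d$, Taylor expansion gives
$$|f_u-f|\le \frac{Lr^2}2,\qquad\|\nabla f_u-\nabla f\|\le\frac{\rho r^2}2,\qquad\|\nabla^2f_u-\nabla^2f\|\le\rho r. \tag{1}$$
The two-point estimator is
$$g_u(w)=\frac{\tilde f(w+uZ)-\tilde f(w-uZ)}{2u}\,Z.$$
By Gaussian integration by parts, its bias-free part has mean $\nabla f_u(w)$. Since $\mathbb E|\langle Z,e\rangle|\le1$ for unit $e$,
$$\|\mathbb Eg_u(w)-\nabla f_u(w)\|\le\nu/u. \tag{2}$$

**Lemma 1.** Suppose $\|w-x\|\le\gamma/\rho$ and $u\sqrt d\le\gamma/\rho$. Let $\tilde D$ be either $\tilde f(w+uZ)-\tilde f(w-uZ)$ or $\tilde f(w+uZ)-\tilde f(w)$. Then for every real function $\psi$,
$$\mathbb E[\tilde D^2\psi(Z)^2]\le C\,\Gamma(x)\,\sigma^2\,\|\psi(Z)\|_{L^4}^2 .$$

*Proof.* We have
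$$|f(w\pm uZ)-f(w)|\le u\|Z\|\big(\|\nabla f(x)\|+L\gamma/\rho\big)+\tfrac L2u^2\|Z\|^2 .$$
The right side has $L^4$ norm at most $C(\gamma\|\nabla f(x)\|/\rho+\ell)\le C\sigma\sqrt{\Gamma(x)}$. Apply Cauchy–Schwarz to this part of $\tilde D$. The noise is independent of $Z$, and the bias contributes at most $2\nu\le2\sigma$. ∎

For $a\ge1$ put $E_\pm(z)=e^{\pm az-a^2/2}$ and
$$\psi_1=\frac{E_+-E_-}{2a},\qquad\psi_2=\frac{E_++E_--2}{a^2}.$$

**Lemma 2 (Reweighting).** Let $e$ be a unit vector and $z=\langle Z,e\rangle$. Then
$$\big|u^{-1}\mathbb E[f(w+uZ)\psi_1(z)]-\langle\nabla f_u(w),e\rangle\big|\le\rho(au)^2/6,$$
$$\big|u^{-2}\mathbb E[f(w+uZ)\psi_2(z)]-e^\top\nabla^2f_u(w)e\big|\le\rho au/3 .$$
Moreover, $\psi_1$ is odd, $\mathbb E\psi_2(z)=0$, and
$$\mathbb E|\psi_1(z)|\le1/a,\qquad\mathbb E|\psi_2(z)|\le4/a^2,\qquad\|\psi_i(z)\|_{L^4}\le4e^{3a^2/2}.$$

*Proof.* The function $E_\pm(z)$ is the density of $N(\pm ae,I)$ with respect to $N(0,I)$. Hence $\mathbb E[f(w+uZ)E_\pm(z)]=f_u(w\pm aue)$. The two expectations are therefore the central first and second difference quotients of $f_u$ with step $au$, and Taylor's theorem gives the errors. The remaining claims follow from $\mathbb EE_\pm=1$ and $\|E_\pm\|_{L^4}=e^{3a^2/2}$. ∎

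## Appendix D Function decrease in large gradient regime

In this appendix set
$$r_1=\sqrt{\zeta\epsilon/\rho},\qquad u=r_1/\sqrt d,\qquad a^2=\max\{1,144k_1/\zeta^3\}.$$
By (R), $a^2\le d$. The function $\Phi=f_{r_1/\sqrt d}$ serves as the potential throughout the upper bound. With $C$ large enough, put
$$V_0=\frac{C\sigma^2e^{3a^2}}{u^2},\qquad\eta=\frac{\zeta\epsilon}{8V_0},\qquad T=\Big\lceil\frac{4d\log5}{\eta\zeta\epsilon}\Big\rceil .$$

> **DESCEND$(x)$.** Set $p_0=x$. For $t=1,\dots,T$:
> 1. Obtain $v_t$ with $\|v_t\|\le1$ from the learner below, and set $p_t=p_{t-1}+(r_1/T)v_t$.
> 2. Draw $w_t$ uniformly from the segment $[p_{t-1},p_t]$.
> 3. Draw $Z_t\sim N(0,I)$ and compute $\tilde D_t=\tilde f(w_t+uZ_t)-\tilde f(w_t-uZ_t)$.
>
> Return $x^+=p_T$ and $\bar w=\frac1T\sum_tw_t$.

There are two learners.

- If $a=1$, set $v_1=0$. Let $v_{t+1}$ be the projection of $v_t-(\eta/d)g_t$ onto the unit ball, where $g_t=\tilde D_tZ_t/(2u)$.
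- If $a>1$, fix a $1/2$-net $\mathcal N$ of size at most $5^d$. For $e\in\mathcal N$, let $X_t(e)$ be $\eta\tilde D_t\psi_1(\langle Z_t,e\rangle)/(2u)$ clipped to $[-1,1]$. Set $\pi_t(e)\propto\exp(-\sum_{s<t}X_s(e))$ and $v_t=\sum_e\pi_t(e)e$.

**Proposition 1.** DESCEND uses at most $Cd^2\sigma^2e^{Ck_1}/\delta_1^2$ evaluations. Both $\|x^+-x\|$ and $\|x^+-\bar w\|$ are at most $r_1$. Conditionally on the past,
$$\mathbb E[\Phi(x^+)-\Phi(x)]\le F_1\big[-\mathbb P(\|\nabla f(\bar w)\|\ge\epsilon)+4\zeta\Gamma(x)\big].$$

*Proof.* The cost is $2T$, and the path has length at most $r_1$. Write
$$G_t=\nabla\Phi(w_t),\qquad\bar G=\frac1T\sum_tG_t,\qquad V=\Gamma(x)V_0,\qquad\beta=\zeta\epsilon/4.$$
The choice of $a$ gives $\nu/(au)\le\zeta\epsilon/12$ and $\rho(au)^2/6\le\zeta\epsilon/6$. We claim that
$$\mathbb E\,\frac1T\sum_t\langle G_t,v_t\rangle\le-\frac12\mathbb E\|\bar G\|+2\beta+\frac{2d\log5}{\eta T}+4\eta V. \tag{3}$$

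*Case $a=1$.* By (2) and Lemma 1, $\|\mathbb E_tg_t-G_t\|\le\beta$ and $\mathbb E_t\|g_t\|^2\le dV$. The regret bound for projected gradient steps is
$$\sum_t\langle g_t,v_t\rangle\le-\Big\|\sum_tg_t\Big\|+\frac d{2\eta}+\frac\eta{2d}\sum_t\|g_t\|^2.$$
Orthogonality of martingale increments gives $\mathbb E\|\sum_t(g_t-G_t)\|\le T\beta+\sqrt{TdV}$. Since $\sqrt{TdV}\le d/(2\eta)+\eta TV/2$, inequality (3) follows.

*Case $a>1$.* By Lemma 1, the unclipped loss has conditional second moment at most $\eta^2V$. Clipping therefore changes its mean by at most $\eta^2V$. Together with Lemma 2 this gives
$$|\mathbb E_tX_t(e)-\eta\langle G_t,e\rangle|\le\eta\beta+\eta^2V,\qquad\mathbb E_tX_t(e)^2\le\eta^2V. \tag{4}$$
Using $e^s\le1+s+s^2$ on $[-1,1]$ and telescoping the logarithm of the total weight,
$$\sum_t\langle\pi_t,X_t\rangle\le\min_e\sum_tX_t(e)+\log|\mathcal N|+\sum_t\langle\pi_t,X_t^2\rangle .$$
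The same inequality gives $\mathbb E_t\exp(X_t(e)-\mathbb E_tX_t(e))\le e^{\eta^2V}$. By Jensen's inequality,
$$\mathbb E\max_e\sum_t\big(X_t(e)-\mathbb E_tX_t(e)\big)\le\log|\mathcal N|+T\eta^2V.$$
Bound the minimum above by its value at the point $e\in\mathcal N$ minimizing $\langle\bar G,e\rangle$. Applying (4) on both sides and dividing by $\eta T$ gives (3).

Since $w_t$ is uniform on its segment, $\mathbb E[\Phi(x^+)-\Phi(x)]$ equals $r_1$ times the left side of (3). Expand $\nabla\Phi$ about $\bar w$. The linear terms average to zero, so
$$\|\bar G-\nabla\Phi(\bar w)\|\le\frac{\rho}{2T}\sum_t\|w_t-\bar w\|^2\le\frac{\rho r_1^2}2 .$$
With (1), this yields $\|\bar G\|\ge\|\nabla f(\bar w)\|-\zeta\epsilon$. Substituting the parameters,
$$\mathbb E[\Phi(x^+)-\Phi(x)]\le r_1\big[-\tfrac12\mathbb E\|\nabla f(\bar w)\|+2\zeta\epsilon\,\Gamma(x)\big].$$
Markov's inequality and $F_1=r_1\epsilon/2$ finish the proof. ∎

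## Appendix E Escaping saddle point

In this appendix $u=\gamma/(32\rho\sqrt d)$ and $H=\nabla^2f_u(x)$. By (1), $\|H-\nabla^2f(x)\|\le\gamma/32$. Call $x$ *escapable* if
$$\lambda_{\min}(\nabla^2f(x))\le-7\gamma/8\quad\text{and}\quad\Gamma(x)\le360 .$$
Call a unit vector $e$ *good* if $e^\top He\le-\gamma/2$.

### E.1 Finding a good direction under small bias

With $c_1=10^{-5}$ and $C\ge1$ large enough, put
$$R=\frac{c_1\gamma}{\rho\iota},\qquad V=\frac{Cd\sigma^2}{u^2},\qquad T=\Big\lceil\frac{(27\iota/\gamma)^2V}{c_1^2R^2}\Big\rceil,\qquad\eta=\frac{27\iota}{\gamma T}.$$
Draw $y_0\sim N(0,\frac{R^2}{100d}I)$. With independent uniform signs $\varsigma_t$, iterate
$$y_{t+1}=y_t-\eta G_t,\qquad G_t=\varsigma_t\,g_u(x+\varsigma_ty_t)+\tfrac\gamma2y_t .$$
Stop at $\tau\wedge T$, where $\tau$ is the first time that $\|y_t\|>R$. Return the directions of $\lceil72\iota\rceil$ iterates $y_t$, with indices drawn independently and uniformly from $\{t<\tau\wedge T\}$. Zero vectors are discarded, and the list is empty if $\tau=0$.

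**Lemma 3.** This search uses at most $C\iota^4d^2\sigma^2/\delta_2^2$ evaluations. If $k_2\le c_1^2/(32\iota)$ and $x$ is escapable, the list contains a good direction with probability at least $1/3$.

*Proof.* The cost is at most $2T$. The parameter choices and $\ell\le\sigma$ give
$$\eta T\rho R=27c_1,\qquad\eta^2TV\le c_1^2R^2,\qquad\eta\sqrt T\,dL\le c_1,\qquad\frac\nu{u\gamma}\le\frac{c_1R}{\sqrt d}. \tag{5}$$
Let $A=H+\frac\gamma2I$. Let $v$ be a unit eigenvector for its smallest eigenvalue $-\gamma'$, so that $\gamma/3\le\gamma'\le L$. The map
$$\mathsf e(y)=\tfrac12\big(\nabla f_u(x+y)-\nabla f_u(x-y)\big)-Hy$$
vanishes at $0$ and is $\rho R$-Lipschitz on the ball of radius $R$. For $t<\tau$, (2) and Lemma 1 give
$$\|\mathbb E_tG_t-Ay_t-\mathsf e(y_t)\|\le\nu/u,\qquad\mathbb E_t\|G_t\|^2\le V. \tag{6}$$

*Step 1: the iterates leave the ball.* The event
$$\mathcal E=\big\{\|y_0\|\le R/2,\ |\langle y_0,v\rangle|\ge R/(100\sqrt d)\big\}$$
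has probability at least $1-0.04-0.08=0.88$. Fix $y_0$ in this event. Start a second run at $y_0'=y_0-2\langle y_0,v\rangle v$, with the same signs, directions and noise variables. The adversary applies its strategy to each run separately. Let $\tau'$ be the exit time of the second run.

Set $w_0=y_0-y_0'$, so that $\|w_0\|\ge R/(50\sqrt d)$, and define
$$w_{t+1}=(I-\eta A)w_t-\eta\,\mathbf 1\{t<\tau\wedge\tau'\}\,(G_t-G_t'-Aw_t).$$
Then $w_t=y_t-y_t'$ for $t\le\tau\wedge\tau'$. Write the factor multiplying $-\eta$ in the last term as its conditional mean $m_t$ plus a martingale difference $n_t$. By (6),
$$\|m_t\|\le\rho R\|w_t\|+2\nu/u.$$
The random noise cancels between the runs, so their estimators differ by at most $L\|w_t\|\|Z_t\|^2+2\nu\|Z_t\|/u$. Hence
$$(\mathbb E_t\|n_t\|^2)^{1/2}\le\sqrt3\,dL\|w_t\|+2\sqrt d\,\nu/u .$$

Let $\alpha=1+\eta\gamma'=\|I-\eta A\|$ and $M=\max_{t\le T}\|\alpha^{-t}w_t-w_0\|_{L^2}$. Since $w_0$ is parallel to $v$,
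$$\alpha^{-t}w_t-w_0=-\eta\sum_{s<t}\alpha^{-t}(I-\eta A)^{t-1-s}(m_s+n_s).$$
Use the triangle inequality for the $m_s$, orthogonality for the $n_s$, and $\sum_{s\ge0}\alpha^{-s-1}=1/(\eta\gamma')$. This gives
$$M\le\big(\eta T\rho R+\sqrt{3T}\,\eta dL\big)(\|w_0\|+M)+\frac{2\nu}{u\gamma'}\big(1+\sqrt{d\eta\gamma'}\big).$$
By (5) the right side is at most $29c_1(\|w_0\|+M)+600c_1\|w_0\|$. Thus $M\le\|w_0\|/100$.

Let $T'=\lceil8\iota/(\eta\gamma')\rceil$. Then $T'\le9\iota/(\eta\gamma')\le T$ and $\alpha^{T'}\ge2^{8\iota}>200\sqrt d$. By Chebyshev's inequality, with probability at least $0.99$,
$$\|w_{T'}\|\ge\alpha^{T'}\|w_0\|/2>2R,$$
which forces $\tau\wedge\tau'\le T'$. Reflection preserves both $\mathcal E$ and the law of $y_0$, so the two runs have the same law. Therefore $\mathbb P(\mathcal E,\ \tau\le T')\ge0.43$.

*Step 2: many iterates are good.* Put $q_t=y_t^\top Ay_t$. Expanding $\|y_{t+1}\|^2$ gives
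$$2\eta\sum_{t<\tau\wedge T}q_t=\|y_0\|^2-\|y_{\tau\wedge T}\|^2+X,$$
where
$$X=\sum_{t<\tau\wedge T}\big(\eta^2\|G_t\|^2-2\eta\langle y_t,G_t-Ay_t\rangle\big).$$
By (5), (6) and $\iota\le2\sqrt d$,
$$\mathbb E|X|\le\eta^2TV+2\eta R\sqrt{TV}+2\eta TR(\rho R^2+\nu/u)\le R^2/200 .$$
Hence, with probability at least $0.41$, the event $\mathcal E$ holds, $\tau\le T'$, and $|X|\le R^2/4$. In that case $\eta\sum_{t<\tau}q_t\le-R^2/4$.

Each $q_t$ in this sum is at least $-\gamma'R^2$. So at least $1/(4\eta\gamma')\ge\tau/(36\iota)$ of them are negative, and the corresponding directions are good. The sample misses all of them with probability at most $e^{-2}$. Finally, $0.41(1-e^{-2})>1/3$. ∎

### E.2 Finding a good direction under large bias

**Lemma 4.** There is a search using at most $Cd^3\sigma^2e^{Ck_2}/\delta_2^2$ evaluations that returns at most one direction. If $x$ is escapable, it returns a good direction with probability at least $1/3$.

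*Proof.* Take $a^2=\max\{1,10^7k_2\}$, which is at most $d$ by (R). Draw $20d$ groups of $n=\lceil C\sigma^2e^{3a^2}/(\gamma^2u^4)\rceil$ directions $Z$, and evaluate one pair $\tilde f(x+uZ),\tilde f(x)$ for each. For every $e$ in a $1/4$-net, average
$$u^{-2}\big(\tilde f(x+uZ)-\tilde f(x)\big)\,\psi_2(\langle Z,e\rangle)$$
within each group. Let $Y(e)$ be a median of these averages.

By Lemma 2, the bias-free summand has mean within $\gamma/96$ of $e^\top He$. The distance of a group average from that mean is at most
$$\big|\text{centered bias-free average}\big|+\frac{2\nu}{nu^2}\sum|\psi_2(\langle Z,e\rangle)| .$$
These upper bounds do not involve the adversary's choices and are independent across groups. By Lemmas 1 and 2, each has expectation at most
$$\frac{C\sigma e^{3a^2/2}}{u^2\sqrt n}+\frac{8\nu}{a^2u^2}\le\frac\gamma{480}.$$
Each therefore exceeds $\gamma/48$ with probability at most $1/10$. By Hoeffding's inequality and a union bound, $|Y(e)-e^\top He|\le\gamma/32$ on the whole net, except with probability $9^de^{-6.4d}<1/10$.

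Choose any symmetric $\hat H$ with $|Y(e)-e^\top\hat He|\le\gamma/32$ on the net, and return a unit eigenvector $\hat e$ for its smallest eigenvalue. Return nothing if no such matrix exists. On the event above, $\|\hat H-H\|\le\gamma/8$, so
$$\hat e^\top H\hat e\le-\tfrac{27}{32}\gamma+\tfrac14\gamma<-\tfrac12\gamma.\qquad∎$$

### E.3 Proving function value decrease

> **ESCAPE$(x)$.**
> 1. Run the search of Lemma 3 if $k_2\le c_1^2/(32\iota)$, and that of Lemma 4 otherwise.
> 2. For each returned $e$, form the candidates $x\pm\frac{\gamma}{2\rho}e$.
> 3. Estimate $f(\text{candidate})-f(x)$ by averaging $\lceil C\iota\sigma^2/(\zeta\delta_2)^2\rceil$ differences. Include $x$ itself with estimate $0$.
> 4. Return the candidate $x'$ with the smallest estimate.

**Proposition 2.** ESCAPE uses at most $CUd^2\sigma^2/\delta_2^2$ evaluations. Conditionally on the past,
$$\mathbb E[\Phi(x')-\Phi(x)]\le F_2\big[-\mathbf 1\{x\text{ is escapable}\}+270\zeta\big].$$

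*Proof.* The cost follows from Lemmas 3 and 4. There are $O(\iota)$ candidates. Bounding the maximum of the noise errors by their Euclidean norm, the largest estimation error has expectation at most $2\nu+\zeta\delta_2/2\le\zeta\delta_2$.

A good direction satisfies $e^\top\nabla^2f(x)e\le-15\gamma/32$. For one of its two signs, Taylor's theorem gives a change in $f$ of at most
$$\big(-\tfrac{15}{256}+\tfrac1{48}\big)\delta_2\le-\delta_2/30.$$
Therefore
$$\mathbb E[f(x')-f(x)]\le-\tfrac{\delta_2}{90}\mathbf 1\{x\text{ is escapable}\}+2\zeta\delta_2 .$$
By (1), $\Phi-f$ is $(\zeta\epsilon/2)$-Lipschitz. Since $\epsilon\le\gamma^2/\rho$, replacing $f$ by $\Phi$ costs at most $\zeta\delta_2/4$. ∎

## Appendix F Proving the upper bounds

*Proof of Theorem 1(a).* Let $\mu_j=\mathbb E[\Phi(x_j)-f^*]\ge0$. By (1), $\mu_0\le1.5\Delta$. From $\|\nabla f\|^2\le2L(f-f^*)$, (1) and (R),
$$\Gamma(x)\le2+2(\Phi(x)-f^*)/\Delta,\qquad\Gamma(x_j^+)\le3\Gamma(x_j).$$
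Put
$$P_j=\mathbb P(\|\nabla f(\bar w_j)\|\ge\epsilon)+\mathbb P(x_j^+\text{ is escapable}).$$
If $\mu_j\le2\Delta$, then $\mathbb E\Gamma(x_j)\le6$, and Propositions 1 and 2 give
$$\mu_{j+1}\le\mu_j+F_1(-P_j+300\zeta).$$
Since $SF_1\le2\Delta/\sqrt\zeta$, induction shows that $\mu_j\le2\Delta$ for all $j\le S$. Summing over $j$,
$$\frac1S\sum_jP_j\le1.5\sqrt\zeta+300\zeta\le\frac1{20}.$$
Markov's inequality also gives $\mathbb P(\Gamma(x_j^+)>360)\le1/20$.

The Hessians at $\bar w_j$ and $x_j^+$ differ by at most $\rho r_1\le\gamma/8$. So if $\bar w_j$ is not $(\epsilon,\gamma)$-second-order stationary, then $\|\nabla f(\bar w_j)\|\ge\epsilon$, or $x_j^+$ is escapable, or $\Gamma(x_j^+)>360$. The output therefore fails with probability at most $1/10$.

There are $O(\Delta/\delta_1)$ calls to DESCEND and, in expectation, $O(\Delta/\delta_2)$ calls to ESCAPE. Cap the evaluations at ten times the resulting bound on their expectation. This adds at most $1/10$ to the failure probability and proves the claim. For $N_1^*$, omit ESCAPE. ∎

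*Proof of the upper bound in Theorem 2.* An oracle without random noise satisfies Assumption 2 with $\sigma^2=\ell\Delta\le\Delta^2$. For this value (R) holds. Theorem 1(a) then gives
$$\log N^*\le C(k_1+k_2)+C\log(ed\Delta/\delta_1).\qquad∎$$

## Appendix G Proving the lower bounds

We build two types of instances at unit scale. For an absolute constant $c_*\le1/5$, call a point *flat* for a function $h$ as follows:

- in type 1, if $\|\nabla h\|\le c_*$;
- in type 2, if $\|\nabla h\|\le c_*$ and $\nabla^2h\succeq-c_*I$.

A flat point remains flat when some of the variables are frozen.

**Definition 2.** A *gadget of depth $D$* consists of smooth functions $B$ (the base), $P$ (the reward) and $\Lambda$ (the flag). We require $0\le P\le D$, $0\le\Lambda\le1$, and
$$\text{for every }\mu\ge0,\text{ every flat point of }B-P-\mu\Lambda\text{ has }\Lambda=1. \tag{7}$$
For any base, $P\equiv0$ and $\Lambda\equiv1$ form the *trivial gadget*, of depth $0$.

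### G.1 A single hidden direction

Let $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^n$, and let $\theta_1,\theta_2\sim N(0,I/n)$ be independent. Call the pair *regular* if both norms lie in $[0.9,1.1]$. This fails with probability at most $Ce^{-cn}$. Define
$$g(y)=\langle\theta_1,y_1\rangle\quad\text{(type 1)},\qquad g(y)=\langle\theta_1,y_1\rangle\langle\theta_2,y_2\rangle\quad\text{(type 2)}.$$
Say that $y$ *triggers* if $|\langle\theta_1,y_1\rangle|>\|y\|/4$.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$ and $\|\nabla\chi\|\le2/3$. It equals $1$ for $\|y\|\le3$ and $0$ for $\|y\|\ge6$. Fix a smooth radial base $B_0$ that equals $\|y\|^4/4$ for $\|y\|\le6$. Beyond that radius it has radial slope at least $1$, and it is affine in $\|y\|$ for $\|y\|\ge7$. Put $P_0=25+\chi g$.

**Lemma 5 (Leaves).** For each regular pair there is a flag $\Lambda_0$ such that $(B_0,P_0,\Lambda_0)$ is a gadget of depth $50$, and $\Lambda_0(y)=0$ unless $y$ triggers. The first three derivatives of these functions are bounded by absolute constants.

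*Proof.* Let $h_0=B_0-P_0$. For $3\le\|y\|\le6$ we have $\|\nabla(\chi g)\|\le6\|y\|$ and $\|\nabla B_0\|\ge9\|y\|$. Hence $\|\nabla h_0\|\ge1$ whenever $\|y\|\ge3$.

Inside the ball of radius $3$, critical points solve $\|y\|^2y=\nabla g(y)$.

- In type 1 the only solution is $(\theta_1/\|\theta_1\|^{2/3},0)$. The Hessian there is at least $0.9I$.
- In type 2 put $\kappa=\|\theta_1\|\|\theta_2\|\ge0.81$ and $e_+=(\theta_1/\|\theta_1\|,\theta_2/\|\theta_2\|)/\sqrt2$. The solutions are $0$ and $\pm\sqrt\kappa\,e_+$. At the last two the Hessian is at least $\kappa I$. For $\|y\|\le1/4$, the curvature along $e_+$ is at most $3/16-\kappa<-1/2$.

At each local minimizer $y^*$ we have $|\langle\theta_1,y_1^*\rangle|\ge0.6\|y^*\|$ and $0.9\le\|y^*\|\le1.1$. So there is a small absolute $\varrho>0$ such that, within distance $\varrho$ of $y^*$, every point triggers and $\nabla^2h_0\succeq I/2$. Let $\Lambda_0$ be a sum of radially nonincreasing bumps centered at the minimizers. Each equals $1$ within distance $\varrho/2$ and $0$ beyond distance $\varrho$.

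On the shells between these radii, $h_0$ has radial derivative at least $\varrho/4$. Subtracting $\mu\Lambda_0$ only increases it.

It remains to consider $\|y\|\le3$ outside the bumps, excluding $\|y\|<1/4$ in type 2. There $\|\nabla h_0\|$ is positive. It is a continuous function of $\|\theta_1\|$, $\|\theta_2\|$, $\langle\theta_1,y_1\rangle$, $\langle\theta_2,y_2\rangle$ and $\|y\|$, which range over a compact set independent of $n$. It is therefore bounded below by an absolute constant. Taking $c_*$ small proves (7). The derivative bounds hold because all radial profiles are fixed. ∎

For irregular pairs, set $\Lambda_0\equiv0$.

Let $\mathsf T_b(s)=\operatorname{sign}(s)(|s|-b)_+$. In the *one-leaf game*, a player adaptively chooses $y$ and $\omega\in[0,1]$, and observes
$$\omega\,\mathsf T_b(\chi(y)g(y))+N(0,\bar\sigma^2).$$

**Lemma 6.** Let $n\ge C$ and $N_0\le e^{n/200}$. If $N_0$ is at most the relevant entry below, then one of the first $N_0$ queries triggers with probability at most $1/20$.

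| | $b=0$ | $b=\bar\nu$ |
|---|---|---|
| Type 1 | $c\,n^2\bar\sigma^2$ | $c\max\{1,n\bar\sigma^2\}\,e^{cn\bar\nu^2}$ |
| Type 2 | $c\,n^2\bar\sigma^2\log n$ | $c\max\{1,n^2\bar\sigma^2\}\,e^{cn\bar\nu}$ |

*Proof.* Fix the player's coins.

*Case $b=0$.* Given $\theta_2$, each observation is a noisy linear measurement $\langle\theta_1,z\rangle$. Here $z=\omega\chi y_1$ in type 1, and $z=\omega\chi\langle\theta_2,y_2\rangle y_1$ in type 2. Given $\theta_2$ and $t$ observations, $\theta_1$ is thus Gaussian, with mean $m_t$ and covariance $\Sigma_t\preceq I/n$. The means form a martingale, and the Gaussian update formula gives
$$\mathbb E\|m_t\|^2-\mathbb E\|m_{t-1}\|^2=\mathbb E\frac{\|\Sigma_{t-1}z\|^2}{\bar\sigma^2+z^\top\Sigma_{t-1}z}\le\frac{\mathbb E\|z\|^2}{n^2\bar\sigma^2}. \tag{8}$$
A trigger at time $t$ requires $\|m_{t-1}\|\ge1/8$ or $|\langle\theta_1-m_{t-1},y_1\rangle|>\|y\|/8$. By Doob's inequality and the Gaussian tail bound, the probability of any trigger is at most
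$$64\,\mathbb E\|m_{N_0}\|^2+2N_0e^{-n/128}.$$
In type 1, $\|z\|\le6$, and (8) proves the claim.

In type 2, define $m_t'$ in the same way for $\theta_2$ given $\theta_1$. Conditioning on $\theta_1$ and the past shows that
$$\mathbb E\|z\|^2\le6^4\big(\mathbb E\|m'_{t-1}\|^2+1/n\big).$$
The symmetric bound also holds. By (8), each query multiplies $\mathbb E\|m_t\|^2+\mathbb E\|m_t'\|^2+2/n$ by at most $1+6^4/(n^2\bar\sigma^2)$. This quantity starts at $2/n$. For $c$ small it is at most $2/\sqrt n$ after $N_0$ queries.

*Case $b=\bar\nu$.* Compare with the null game, in which only noise is observed. There the queries are independent of $(\theta_1,\theta_2)$, so the trigger probability is at most $2N_0e^{-n/32}$.

For fixed $\|y\|\le6$ we have $\mathbb P(|g(y)|>\bar\nu)\le p$. Here $p=2e^{-n\bar\nu^2/72}$ in type 1 and $p=4e^{-n\bar\nu/72}$ in type 2. Using the same noise in both games shows that their total variation distance is at most $N_0p$.

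For a second bound, Cauchy–Schwarz gives $\mathbb E\,\mathsf T_{\bar\nu}(\chi g)^2\le Cn^{-i}\sqrt p$ in type $i$. Consider the joint law of the hidden vectors and the observations. By the chain rule, the relative entropy of the null law with respect to the true law is at most $CN_0n^{-i}\sqrt p/\bar\sigma^2$. Pinsker's inequality turns this into a total variation bound. The better of the two bounds gives the table. ∎

### G.2 Reusing the coordinates

We now join two gadgets $(B,P_1,\Lambda_1)$ and $(B,P_2,\Lambda_2)$. They share the variable $x$ and the base, and have depths $D_1$ and $D_2$.

Add a register $z\in\mathbb R^{n'}$. Choose a scale $s\ge1$ and a *key* $p$ with $\|p\|=s$. Let $w$ and $\bar w$ be fixed smooth nonincreasing functions of $\|z-p\|/s$. The function $w$ falls from $1$ to $0$ on $[1/4,1/2]$, and $\bar w$ does so on $[1/2,3/4]$. Put
$$\varphi(z)=\sqrt{s^2+\|z\|^2},\qquad A(z)=\varphi(z)-\varphi(z-p)+s\in[0,2s],$$
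$$\vartheta=\bar w+(1-\bar w)\Lambda_1 .$$
The *join* has base $B(x)+\varphi(z)$, and
$$P=(1-w)P_1+w(P_2+D_1)+\vartheta A,\qquad\Lambda=w\Lambda_2. \tag{9}$$
Solving the first gadget switches on the term $A$, which draws $z$ toward the key. Near the key, the second gadget replaces the first.

**Lemma 7.** The join is a gadget of depth $D_1+D_2+2s$.

*Proof.* The ranges are clear. Let $(x,z)$ be flat for $h=B+\varphi-P-\mu\Lambda$.

If $w(z)=1$, then $h(\cdot,z)$ equals $B-P_2-\mu\Lambda_2$ up to a constant. So $\Lambda_2(x)=1$ and $\Lambda(x,z)=1$.

Suppose instead that $w(z)<1$. We first show that $\vartheta(x,\cdot)=1$ near $z$. If $w(z)>0$, this holds because $\bar w=1$ near $z$. If $w(z)=0$, then $h(\cdot,z)$ equals $B-P_1-(1-\bar w)A\Lambda_1$ up to a constant, and (7) gives $\Lambda_1(x)=1$.

Thus, near $z$ and up to a constant,
$$h(x,\cdot)=\varphi(\cdot-p)-w(\cdot)\big[P_2(x)+D_1-P_1(x)+\mu\Lambda_2(x)\big].$$
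The bracket is nonnegative, and $\|z-p\|>s/4$. The derivative in the direction of $z-p$ is therefore at least $1/\sqrt{17}>c_*$. This contradicts flatness. ∎

Start from a leaf and perform steps $i=1,\dots,2J$. Step $i$ uses a new register and the scale $s_i=2^{i/3}$.

- At an odd step, join two independent copies of the current random gadget.
- At an even step, join the current gadget with the trivial one. This replaces the flag by one that varies slowly.

Every key is uniform on its sphere, and all keys and leaves are independent. The result has $K=2^J$ ordered leaves and $2(K-1)$ keys. Its base is deterministic. Let $h=B-P$ be the final function.

**Lemma 8.** If all leaves are regular, then $h(0)-\inf h\le CK$. Moreover $\|\nabla^2h\|,\|\nabla^3h\|\le M$ for an absolute constant $M\ge1$.

*Proof.* Let $M_i^{(0)}$ be the depth after step $i$, and let $M_i^{(q)}$ bound $\|\nabla^qP\|$. The depth doubles once every two steps and gains $2s_i$ at step $i$. Since $\sum_is_i2^{-i/2}<\infty$, we get $M_i^{(0)}\le C2^{i/2}$. The base is minimized at $0$, which proves the first claim.

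The flag after step $i\ge1$ is that step's bump $w$, possibly multiplied by the previous step's bump or by $\Lambda_0$. So its $q$-th derivative is $O(s_i^{-q})$. Also $\|\nabla^qA\|\le Cs_i^{1-q}$.

Differentiate (9). The terms in which all derivatives fall on $P_1$ or $P_2$ form a convex combination. Hence, for $q\le3$,
$$M_i^{(q)}\le M_{i-1}^{(q)}+C\sum_{j=1}^qs_i^{-j}M_{i-1}^{(q-j)}+Cs_i^{1-q}.$$
For $q=1$ this gives $M_i^{(1)}\le C2^{i/6}$. The increments are then $O(2^{-i/6})$ for $q=2$ and $O(2^{-i/3})$ for $q=3$, and both series converge. The second and third derivatives of the base are at most $C+C\sum_is_i^{-1}$. ∎

### G.3 The leaves must be solved in order

Construct $\check h$ in the same way as $h$, with the same flags, but replace every leaf reward by $25+\mathsf T_b(\chi g)$. By (9), $|\check h-h|\le b$. The oracle returns $\check h$ plus $N(0,\bar\sigma^2)$ noise.

**Proposition 3.** Let $N_0$ be as in Lemma 6, and let an algorithm make $N$ evaluations, where $N+1\le KN_0/2$. The probability that some leaf is irregular, or that the output is flat for $h$, is at most
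$$\tfrac1{10}+2(K-1)(N+1)e^{-n'/5}+CKe^{-cn}.$$

*Proof.* Treat the output as one more query. Give each key the index of the last leaf in the first gadget of its join. Say that a query *hits* a key if the corresponding $\bar w$ is positive.

Suppose a query does not trigger leaf $j$ and hits no key of index at least $j$. We claim that every gadget containing leaf $j$ then has flag $0$, and that its modified reward has the form
$$U_j+\omega_j\,\mathsf T_b(\chi g_j),\qquad\omega_j\in[0,1]. \tag{10}$$
Here $U_j$ and $\omega_j$ are explicit functions of the query and of the leaves and keys of index below $j$.

The claim holds for the leaf itself by Lemma 5. If leaf $j$ lies in the first gadget of a join, then $w=\bar w=\Lambda_1=0$, and (9) gives $P=P_1$ and $\Lambda=0$. If it lies in the second gadget, then the key and the whole first gadget have indices below $j$, and $\Lambda=w\Lambda_2=0$. The claim follows by induction.

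Now simulate the oracle in stages, starting with $j=1$. On each query, increase $j$ for as long as the query triggers leaf $j$. Stop if $j>K$. Otherwise reply using (10), together with the known base and fresh noise.

*Stages.* Condition on all keys and on the history up to the start of stage $j$. Leaf $j$ is independent of these, and the stage is a one-leaf game. So it ends with fewer than $N_0$ replies with probability at most $1/20$. Passing all $K$ stages within $KN_0/2$ queries requires at least $K/2$ such short stages. By Markov's inequality this has probability at most $1/10$.

*Keys.* A key of index $j$ is not used until the simulation leaves stage $j$. It is therefore independent of all queries answered in stages $1,\dots,j$. A hit requires the cosine of the angle between the register and the key to exceed $\sqrt7/4$. For one query this has probability at most $e^{-n'/5}$. Take a union bound over keys and queries.

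Outside these two events, the simulation agrees with the true oracle, and the output has flag $0$. If all leaves are regular, (7) with $\mu=0$ shows that the output is not flat. ∎

### G.4 Scaling

*Proof of Theorem 1(b).* We prove the two summands separately, using type $i$ for the $i$-th. Take $n=\lfloor d/4\rfloor$ and, when $J\ge1$, $n'=\lfloor d/(4J)\rfloor$. Unused coordinates are ignored. Set
$$f(x)=\frac{\rho\lambda^3}{M}\,h(x/\lambda),\qquad\lambda=\frac M{c_*}\cdot\begin{cases}\sqrt{\epsilon/\rho}&\text{in type 1},\\ \gamma/\rho&\text{in type 2}.\end{cases}$$
By Lemma 8, $f$ has a $\rho$-Lipschitz Hessian. Its gradient is $\rho\lambda$-Lipschitz, and $\rho\lambda\le L$ by (R).

If $x$ is an $(\epsilon,\gamma)$-second-order stationary point of $f$, then $x/\lambda$ is flat for $h$. In type 2 this uses $\epsilon\le\gamma^2/\rho$. In type 1 the condition $\|\nabla f(x)\|<\epsilon$ already suffices.

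The amplitude $\rho\lambda^3/M$ equals $C_0\delta_i$ for an absolute constant $C_0$. We may therefore take $\bar\sigma=\sigma/(C_0\delta_i)$ and $\bar\nu=\nu/(C_0\delta_i)$. Write
$$W_1(t)=1+d^{-1}e^{tk_1},\qquad W_2(t)=\iota+e^{tk_2},\qquad Q=\log(ed\sigma\Delta/\delta_1^2).$$
Use the better of $b=0$ and $b=\bar\nu$. For a small absolute $c_2$, Lemma 6 applies with
$$N_0=\big\lfloor c_2\,d^2(\sigma/\delta_i)^2\,W_i(c_2)\big\rfloor .$$
Indeed, $N_0\ge4$ because $d$ is large and $\sigma\ge\delta_i$. Also $\log N_0\le c_2d+CQ\le n/200$, because $k_i\le d$ and $d\ge CQ^2$.

*Case $c_2k_i\le4Q$.* Take the largest power of two $K$ for which Lemma 8 gives $f(0)-f^*\le\Delta$. It exists because $\delta_i\le c\Delta$, and it satisfies $K\asymp\Delta/\delta_i$. Both $J$ and $\log(K^2N_0)$ are $O(Q)$. With $d\ge CQ^2$, the probability in Proposition 3 is below $1/2$.

An algorithm that succeeds with probability $2/3$ on every regular instance must therefore use more than $KN_0/2-1$ evaluations. Hence
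$$N^*\ge KN_0/4\ge c\,d^2\sigma^2\Delta\,W_i(c_2)/\delta_i^3 .$$

*Case $c_2k_i>4Q$.* Take $K=1$, so there are no keys. Proposition 3 gives $N^*\ge N_0/4$. Since $e^{c_2k_i/2}\ge e^{2Q}\ge(ed\Delta/\delta_i)^2$, we have
$$W_i(c_2)\ge(\Delta/\delta_i)\,W_i(c_2/2).$$
The same bound follows, with $c_2/2$ in the exponent.

The larger of the two summands is at least half their sum, which proves the bound on $N^*$. The type 1 argument also proves the bound on $N_1^*$. ∎

*Proof of the lower bound in Theorem 2.* Choose the type $i$ with the larger $k_i$. Since $d\ge k_i$ and $k_i$ is at least a large constant, so is $n$. Use the same scaling with $K=1$, $\bar\sigma=0$ and $b=\bar\nu$. The gap condition holds because $\delta_i\le\gamma\Delta/L\le c\Delta$. Lemma 6 allows $N_0=\lfloor ce^{ck_i}\rfloor$, and Proposition 3 gives $N^*\ge N_0/2-1$. Thus $\log N^*\ge c(k_1+k_2)$. ∎
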